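# A Local-to-Global Criterion for Controllability of All Fully Wired Networks of Identical Linear Agents with Rational Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by controllability-by-design for swarms and other modular systems, we ask when every finite network built from copies of one linear time-invariant agent is controllable. We study numerical controllability, allow vector-valued couplings, and place no bound on the number of copies. For agents with rational parameters and networks in which every port is connected, we give a necessary and sufficient condition that involves only one agent and its ports. A number is an uncontrollable mode of some network if and only if it is algebraic and a nonzero rational space of local solutions carries both a lattice and a positive definite covariance that match across the ports. An algorithm decides this condition for any given algebraic mode. It also decides controllability of all networks whenever an explicit semialgebraic set of candidate modes has small enough logarithmic capacity, in particular when that set is finite. In contrast, if ports may be left unconnected, the problem is undecidable even when zero is the only candidate mode.

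## I. Introduction

Many large dynamical systems are assembled from copies of one subsystem, or *agent*. The agent is designed once, while the number of copies and their wiring are chosen later and may change. One would therefore like a test on the agent that guarantees controllability of whatever is built from it.

Carvalho, Pequito, Aguiar, Kar and Johansson [1] call this goal *controllability-by-design*. They pursue it in the structural sense of Lin [2], where only the zero pattern matters. As they point out, interconnection can cause numerical cancellations, and the Popov–Belevitch–Hautus (PBH) test that detects them needs the whole system. Their conditions therefore do not certify numerical controllability, and they leave the relation between the two notions for further research.

When the wiring is not fixed, numerical controllability requires infinitely many PBH tests, of unbounded size. We show that, for rational agents with all ports connected, the cancellations that some wiring can produce are determined by a single agent. There are exactly two obstructions to a cancellation. One is metric and is expressed by a linear matrix inequality (LMI). The other is arithmetic and is expressed by a lattice.

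**Related Work:** Controllability criteria for a *given* interconnection, or interconnection pattern, appear in [1], [3]–[6]. Analysis of interconnected systems by LMIs built from subsystem data goes back to [7], [8].

The closest mathematical work is in number theory. Smyth [9] conjectured local conditions on rational numbers $a_i$ under which $\sum_i a_i\Pi_i$ is singular for some permutation matrices $\Pi_i$. His original formulation concerns Galois conjugates. Hardt and Yin [10] proved a function field analogue, and Ellenberg and Hardt [11] proved the conjecture. From these papers we take the reformulation by balanced lists. From [11] we also take the idea of combining an ellipsoid with a lattice and then correcting an approximate solution.

Smyth's problem concerns one equation in scalar unknowns. Ellenberg and Hardt ask what happens for general systems, for equalities of joint distributions, and for general elements of the group ring of a free group [11, Remark 5 and Section 1.2]. Agents with vector-valued ports require this generality. The additional difficulty is that the subspaces seen by different ports can intersect, so the errors at different ports cannot be corrected separately. Our main technical step, Lemma 3, handles arbitrary intersections by induction on the dimension.

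**Main Contributions:** The contributions are threefold.

*(i)* We prove a local-to-global theorem for arbitrary rational linear port maps (Theorem 1). It gives an exact description of the uncontrollable modes of all fully wired networks of a rational agent, with no genericity assumption (Theorem 2).

*(ii)* We give an algorithm that decides whether a given algebraic number is such a mode (Theorem 3). Under a capacity condition, it computes all such modes (Theorem 4). We do not settle decidability over all modes without that condition.

*(iii)* We show that allowing unconnected ports makes the problem undecidable, even for one known candidate mode (Theorem 5).

Section II states the problem and Section III collects terminology. Section IV contains the results and their proofs. Section V gives examples, and Section VI concludes.

## II. Problem Statement

An *agent* with $d$ pairs of ports consists of real matrices $A,H_1,G_1,\dots,H_d,G_d$ of size $n\times n$ and an input matrix $B$ of size $n\times n_u$. It is *rational* if all entries are rational.

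A *wiring* of $r$ copies is a tuple $\pi=(\pi_1,\dots,\pi_d)$ of permutations of $\{1,\dots,r\}$. Copy $k$ acts on copy $\pi_i(k)$ through $H_i$, and that copy acts back through $G_i$. The resulting *network* is

$$
\dot x_k=Ax_k+\sum_{i=1}^d\big(H_ix_{\pi_i^{-1}(k)}+G_ix_{\pi_i(k)}\big)+Bu_k,\qquad k=1,\dots,r. \tag{1}
$$

We denote its matrices by $(A_\pi,B_\pi)$. Every port is connected in (1). Unconnected ports appear only in Theorem 5.

Taking $H_i=H$ and $G_i=0$ gives the numerical version of the similar systems of [1], on digraphs whose in-degrees and out-degrees all equal $d$. Heterogeneous systems are also included. If the agent is the direct sum of the subsystems of a given interconnected system, with one pair of ports per connection, then the networks (1) are the finite covers of that system.

**Definition 1.** Let $\mathcal M\subset\mathbb C$ be the set of numbers that are an uncontrollable mode of at least one network (1). The agent is *composable* if $\mathcal M=\emptyset$. It is *uniformly composable* if

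$$
\inf_{r,\pi}\ \inf_{s\in\mathbb C}\ \sigma_{\min}\big[\,sI-A_\pi,\ B_\pi\,\big]>0 .
$$

*Problem.* Given a rational agent, characterize $\mathcal M$, and hence composability, by conditions on one agent and its ports. ∘

## III. Preliminaries and Terminology

### A. Views and balanced lists

By the PBH test, $s$ is an uncontrollable mode of (1) if and only if there are $z_1,\dots,z_r\in\mathbb C^n$, not all zero, such that

$$
A^\top z_k+\sum_i\big(H_i^\top z_{\pi_i(k)}+G_i^\top z_{\pi_i^{-1}(k)}\big)=sz_k,\qquad B^\top z_k=0\qquad\text{for all }k. \tag{2}
$$

For any vectors $z_1,\dots,z_r$, the *view* of copy $k$ is

$$
v_k=\big(z_k,\ z_{\pi_1(k)},z_{\pi_1^{-1}(k)},\ \dots,\ z_{\pi_d(k)},z_{\pi_d^{-1}(k)}\big).
$$

Write a general vector of $\mathbb C^{(2d+1)n}$ as $v=(z,z_1^+,z_1^-,\dots,z_d^+,z_d^-)$. The space $V(s)$ of *local solutions* is defined by

$$
A^\top z+\sum_i\big(H_i^\top z_i^++G_i^\top z_i^-\big)=sz,\qquad B^\top z=B^\top z_i^\pm=0 . \tag{3}
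$$

We abbreviate (3) as $M(s)v=0$. The *port maps* are

$$
P_iv=(z,z_i^+),\qquad Q_iv=(z_i^-,z).
$$

**Definition 2.** Let $P_i,Q_i:Y\to Y_i$, $i=1,\dots,d$, be linear maps. A finite list $v_1,\dots,v_r\in Y$ is *balanced* if, for each $i$, the lists $(P_iv_k)_k$ and $(Q_iv_k)_k$ agree up to order. ⋄

**Lemma 1.** A list in $\mathbb C^{(2d+1)n}$ is balanced if and only if it is the list of views of some vectors $z_1,\dots,z_r$ under some wiring. Hence $s\in\mathcal M$ if and only if $V(s)$ contains a balanced list with a nonzero entry. ⋄

*Proof.* Views satisfy $P_iv_k=Q_iv_{\pi_i(k)}$. Conversely, for a balanced list choose permutations with this property, and let $z_k$ be the first block of $v_k$. The property says that the blocks $z_i^+$ and $z_i^-$ of $v_k$ equal $z_{\pi_i(k)}$ and $z_{\pi_i^{-1}(k)}$. The last assertion follows by comparing (2) and (3). ∎

**Remark 1.** The set $\mathcal M$ is unchanged if we admit only connected networks without self-links or repeated links. Replace copy $k$ by copies $(k,c)$, $c\in\mathbb Z/(2d+1)\mathbb Z$, wired by $(k,c)\mapsto(\pi_i(k),c+i)$, and put $z_{(k,c)}=z_k$. Then keep a component on which $z\ne0$. ⋄

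**Definition 3.** Let $P_i,Q_i:Y\to Y_i$ be linear maps between finite-dimensional $\mathbb Q$-vector spaces, written as matrices in any bases.

- $Y$ is *integral* if some lattice $\Lambda$ spanning $Y$ satisfies $P_i\Lambda=Q_i\Lambda$ for all $i$.
- $Y$ is *lossless* if some real matrix $\Sigma\succ0$ satisfies $P_i\Sigma P_i^\top=Q_i\Sigma Q_i^\top$ for all $i$.

The same terms apply to subspaces of $Y$, with the maps restricted. ⋄

### B. Classical results

We use the following facts.

**(R1)** The first-order theories of the fields $\mathbb R$ and $\mathbb Q_p$ are decidable, and $\mathbb Z_p$ is definable in $\mathbb Q_p$. By quantifier elimination, an element of either field that is definable without parameters is algebraic over $\mathbb Q$ [12]–[14].

**(R2)** Let $K\subset\mathbb C$ be compact and symmetric about the real axis, with logarithmic capacity $\operatorname{cap}K$. If $\operatorname{cap}K<1$, some nonzero integer polynomial has modulus less than one on $K$. If $\operatorname{cap}K\ge1$, every neighborhood of $K$ contains infinitely many complete sets of conjugate algebraic integers [15].

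**(R3)** Post's correspondence problem is undecidable [16]. It asks, for given pairs $(\alpha_j,\beta_j)$ of nonempty words over a two-letter alphabet, whether $\alpha_{j_1}\cdots\alpha_{j_\ell}=\beta_{j_1}\cdots\beta_{j_\ell}$ for some sequence with $\ell\ge1$.

## IV. Main Results

We first construct a balanced weight with infinite support (Lemma 2), and then show how to obtain finite support (Lemma 3). This yields the local-to-global theorem (Theorem 1) and the controllability criterion (Theorem 2). Algorithm 1 tests the criterion, and Theorem 3 proves it correct. Finally, we consider all modes at once (Theorem 4) and unconnected ports (Theorem 5).

### A. Balanced weights on lattices

The induction requires a class of objects that is closed under taking slices. A full-rank lattice in a Euclidean space is *rational* if all inner products of its vectors are rational. It then has the same $\mathbb Q$-span as its dual lattice. A subspace is *rational* if it is spanned by lattice vectors. Intersections and orthogonal complements of rational subspaces are rational.

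**Definition 4.** A *lattice diagram* of dimension $m$ is a finite graph, with loops and parallel edges allowed, together with the data below. Each edge consists of two half-edges $h$ and $\bar h$, and $o(h)$ is the node at which $h$ is attached.

- Each node $a$ has an $m$-dimensional Euclidean space $W_a$, a rational lattice $\Lambda_a\subset W_a$, and a coset $\Gamma_a$ of $\Lambda_a$.
- Each half-edge $h$ has data $W_h,\Lambda_h,\Gamma_h$ of the same kind, of dimension at most $m$, shared with $\bar h$.
- Each half-edge has a linear map $p_h:W_{o(h)}\to W_h$ with $p_hp_h^*=I$ and $p_h\Gamma_{o(h)}=\Gamma_h$. ⋄

Taking differences gives $p_h\Lambda_{o(h)}=\Lambda_h$. Therefore the dual lattices $L_a$ and $L_h$ satisfy

$$
\ell\in L_h\iff p_h^*\ell\in L_{o(h)}\qquad(\ell\in W_h). \tag{4}
$$

A *weight* is a summable real function $\mu$ on the disjoint union of the $\Gamma_a$. Its *imbalance* is

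$$
\partial\mu(h,w)=\sum_{\substack{x\in\Gamma_{o(h)}\\ p_hx=w}}\mu(x)-\sum_{\substack{x\in\Gamma_{o(\bar h)}\\ p_{\bar h}x=w}}\mu(x),\qquad w\in\Gamma_h .
$$

Let $[h,w]$ be the function equal to $1$ at $(h,w)$, to $-1$ at $(\bar h,w)$, and to $0$ elsewhere. A unit mass at $x\in\Gamma_a$ has imbalance $\sum_{o(h)=a}[h,p_hx]$.

For weights and imbalances, $\|\cdot\|$ denotes the $\ell^1$ norm, and the *radius* is the supremum of $|x|$, or of $|w|$, over the support. Finite radius means finite support. The operator $\partial$ is bounded and does not increase the radius. Let $\mathcal B$ be the space of imbalances of finitely supported weights, of either sign.

**Lemma 2.** Every lattice diagram has a weight $\mu_\infty$ with $\partial\mu_\infty=0$ and $0<\mu_\infty(x)\le Ce^{-c\sqrt{|x|}}$ for all $x$, for some constants $C,c>0$. ⋄

*Proof.* For $m=0$ take $\mu_\infty=1$. Otherwise consider the classical product

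$$
f(t)=\prod_{j\ge1}\left(\frac{\sin(t/j^2)}{t/j^2}\right)^2 .
$$

It is the characteristic function of a bounded random variable, so its Fourier transform has compact support. It is positive almost everywhere. Each factor with $j\le\sqrt{|t|/e}$ is at most $e^{-2}$, so $f(t)\le Ce^{-c\sqrt{|t|}}$. Hence $g=f*f$ is continuous and everywhere positive, obeys a bound of the same form, and has a compactly supported Fourier transform.

For $\eta>0$, let $F$ be the average of $x\mapsto\prod_{j=1}^m g(\eta x_j)$ over the orthogonal group. It is radial, positive and continuous, and has decay of the same form. Its Fourier transform is supported in a ball of radius $O(\eta)$. Put

$$
\mu_\infty(x)=\operatorname{covol}(\Lambda_a)\,F(x),\qquad x\in\Gamma_a .
$$

Fix $h$, let $a=o(h)$, and let $K_h=\Lambda_a\cap\ker p_h$. This is a full-rank lattice in $\ker p_h$, and

$$
\operatorname{covol}(\Lambda_a)=\operatorname{covol}(K_h)\operatorname{covol}(\Lambda_h).
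$$

For $w\in\Gamma_h$, the fibre $\{x\in\Gamma_a:p_hx=w\}$ is a coset of $K_h$. The function $y\mapsto F(p_h^*w+y)$ on $\ker p_h$ has its Fourier transform in the same small ball. Choose $\eta$ so that, for every $h$, this ball contains no nonzero vector of the dual of $K_h$. Poisson summation then gives

$$
\sum_{p_hx=w}\mu_\infty(x)=\operatorname{covol}(\Lambda_h)\int_{\ker p_h}F(p_h^*w+y)\,dy .
$$

Since $F$ is radial and $\dim\ker p_h=\dim\ker p_{\bar h}$, the right side is the same for $h$ and $\bar h$. ∎

The next lemma says that any imbalance produced with signed multiplicities can also be produced with nonnegative ones. Its two bounds are needed to carry the induction.

**Lemma 3 (Filling).** Every lattice diagram has a constant $C$ with the following property. If $t\ge1$ and $b\in\mathcal B$ has radius at most $t$, then $b=\partial\nu$ for a weight $\nu\ge0$ of radius at most $Ct$ with $\|\nu\|\le e^{Ct^{1/3}}\|b\|$. ⋄

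*Proof.* We use induction on $m$. Steps 1–3 move the imbalance into a fixed ball, and Step 4 absorbs what remains. If all edge spaces are zero, in particular if $m=0$, statement (7) below holds with $\nu=0$ and only Step 4 is needed.

*Step 1: Slices transverse to one direction.* Fix a half-edge $h_0$ and a unit vector $\theta\in W_{h_0}$. Let $X$ be the smallest rational subspace of $W_{h_0}$ containing $\theta$, and let $L=X\cap L_{h_0}$.

A *frame* at a node or half-edge $c$ is a linear isometry $\phi:X\to W_c$ with $\phi L\subseteq L_c$. There are finitely many frames, because a basis of $L$ must go to lattice vectors of prescribed lengths. Two distinct frames at $c$ differ at $\theta$, because the kernel of their difference is a proper rational subspace of $X$.

If $\psi$ is a frame at $h$, then $p_h^*\psi$ is a frame at $o(h)$ by (4). Call $h$ *inner* for a frame $\phi$ at $o(h)$ if $\phi$ has this form, in which case $\psi=p_h\phi$. Otherwise call $h$ *outer* for $\phi$.

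Suppose that $|p_h\phi\theta|=1$. Then the rational subspace $\phi^{-1}(p_h^*W_h)$ contains $\theta$, so it equals $X$. Thus $\phi=p_h^*p_h\phi$, and $h$ is inner by (4). Since there are finitely many frames, there is $\delta\in(0,1)$ such that

$$
|p_h\phi\theta|\le1-\delta\qquad\text{whenever $h$ is outer for $\phi$.} \tag{5}
$$

For $\xi\in X$ and a frame $\phi$ at $c$, define the *slice*

$$
\Gamma_{c,\phi}(\xi)=\{y\in\ker\phi^*:\ \phi\xi+y\in\Gamma_c\}.
$$

It is either empty or a coset of the rational lattice $\Lambda_c\cap\ker\phi^*$ in $\ker\phi^*$.

If $\phi=p_h^*\psi$, then $\phi^*=\psi^*p_h$. Hence

$$
\phi^*x=\xi\iff\psi^*(p_hx)=\xi . \tag{6}
$$

Therefore $p_h$ maps $\Gamma_{o(h),\phi}(\xi)$ onto $\Gamma_{h,\psi}(\xi)$. Also, its restriction $\ker\phi^*\to\ker\psi^*$ has as adjoint the restriction of $p_h^*$.

The nonempty slices thus form a lattice diagram $\mathcal D_\xi$ of dimension $m-\dim X<m$. Its nodes are pairs $(a,\phi)$. Its half-edge $(h,\psi)$ is attached to $(o(h),p_h^*\psi)$ and is opposite to $(\bar h,\psi)$. The half-edges at $(a,\phi)$ correspond exactly to the half-edges at $a$ that are inner for $\phi$.

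Only finitely many different diagrams $\mathcal D_\xi$ occur. To see this, choose an integer $N\ge1$ with $NL_a\subseteq\Lambda_a$ for all nodes. Then $\mathcal D_\xi$ depends only on $\xi$ modulo $NL$. It is nonempty only when $\xi$ belongs to

$$
\Xi=\bigcup_{a,\phi}\phi^*\Gamma_a .
$$

Each set $\phi^*\Gamma_a$ lies in one coset of the dual of $L$ in $X$, and that dual contains $NL$ with finite index. So $\Xi$ lies in finitely many cosets of $NL$. By induction, the lemma holds for all $\mathcal D_\xi$ with one constant $C_0$.

*Step 2: Removing the imbalance near $t\theta$.* Choose $\varepsilon\in(0,1)$ such that $(1+C_0)\varepsilon\le\delta/2$, and such that $2\varepsilon<|\psi\theta-\psi'\theta|$ for any two distinct frames at one half-edge. Let $t\ge1/\varepsilon$, and let $b\in\mathcal B$ have radius at most $t$. Consider the finite set

$$
\Xi_t=\{\xi\in\Xi:\ |\xi-t\theta|\le\varepsilon^2t/2\}.
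$$

For $\xi\in\Xi_t$, define a function on the edge slices by

$$
b_\xi\big((h,\psi),y\big)=b(h,\psi\xi+y).
$$

Write $b=\partial\mu$ with $\mu$ finitely supported. By (6), $b_\xi$ is the imbalance in $\mathcal D_\xi$ of the finitely supported weight $y\mapsto\mu(\phi\xi+y)$. So the induction hypothesis applies to $b_\xi$.

Suppose that $|w|\le t$ and $\psi^*w=\xi\in\Xi_t$. Then $\langle w,\psi\theta\rangle=\langle\xi,\theta\rangle\ge(1-\varepsilon^2/2)t$, and hence

$$
|w-t\psi\theta|\le\varepsilon t .
$$

This has two consequences. First, $b_\xi$ has radius at most $\varepsilon t$, because $w-\psi\xi$ is the projection of $w-t\psi\theta$ on $\ker\psi^*$. Second, by the choice of $\varepsilon$, each point of the support of $b$ comes from at most one pair $(\psi,\xi)$ with $\xi\in\Xi_t$. In particular, $\sum_\xi\|b_\xi\|\le\|b\|$.

By induction, $b_\xi=\partial\nu_\xi$, where $\nu_\xi\ge0$ has radius at most $C_0\varepsilon t$ and $\|\nu_\xi\|\le e^{C_0t^{1/3}}\|b_\xi\|$. Move each mass of $\nu_\xi$ from the point $y$ at node $(a,\phi)$ to the point $x=\phi\xi+y\in\Gamma_a$. Let $\nu$ be the sum of all these masses over $\xi\in\Xi_t$. Each such point satisfies

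$$
|x-t\phi\theta|\le(1+C_0)\varepsilon t\le\delta t/2 .
$$

Thus $\nu\ge0$ has radius at most $2t$, and $\|\nu\|\le e^{C_0t^{1/3}}\|b\|$.

Split the terms $[h,p_hx]$ of $\partial\nu$ according to whether $h$ is inner or outer for the frame from which the mass came. The inner terms are the images of the $\partial\nu_\xi=b_\xi$. They therefore sum to the restriction of $b$ to

$$
Z=\{(h,w):\ |\psi^*w-t\theta|\le\varepsilon^2t/2\ \text{ for some frame $\psi$ at $h$}\}.
$$

By (5), the outer terms have radius at most $(1-\delta/2)t$.

Consequently, in the region $|w|>(1-\delta/2)t$, replacing $b$ by $b-\partial\nu$ sets the values on $Z$ to zero and changes nothing else. The inclusion of $X$ is a frame at $h_0$, so $Z$ contains every $(h_0,w)$ with $|w-t\theta|<\varepsilon^2t/2$.

*Step 3: Shrinking the radius.* The constants $\varepsilon$ and $\delta$ depend on $(h_0,\theta)$, but not on $t$ or $b$. Finitely many of the open balls with centre $\theta$ and radius $\varepsilon^2/2$ cover the unit spheres of all the $W_h$. They then cover the shells $\rho\le|w|\le1$ for some $\rho<1$. Increase $\rho$ so that it exceeds the finitely many numbers $1-\delta/2$.

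Let $R\ge1$ exceed the finitely many numbers $1/\varepsilon$. For $t\ge R$, apply Step 2 in each chosen direction in turn, always with the same $t$. No application creates a new nonzero value in $|w|>\rho t$, and each existing value there is erased by some application. The remaining imbalance therefore has radius at most $\rho t$. Its norm, and the norm of the weight used, are at most $e^{O(t^{1/3})}\|b\|$.

Repeat this with $\rho t,\rho^2t,\dots$ until the bound on the radius falls below $R$. Since $\sum_j(\rho^jt)^{1/3}=O(t^{1/3})$, there is a constant $C_1$ with the following property. For every $t\ge1$ and every $b\in\mathcal B$ of radius at most $t$, some weight $\nu\ge0$ satisfies

$$
\operatorname{rad}\nu\le2t,\qquad\|\nu\|\le e^{C_1t^{1/3}}\|b\|,\qquad\operatorname{rad}(b-\partial\nu)\le R . \tag{7}
$$

*Step 4: Absorbing a bounded imbalance.* The elements of $\mathcal B$ of radius at most $R$ form a finite-dimensional space $\mathcal B_R$. Choose a finite set $S$ of points and a linear map $J:\mathcal B_R\to\mathbb R^S$ with $\partial Jb=b$.

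Let $\mu_t$ be the restriction of $\mu_\infty$ to $|x|\le t$. By Lemma 2,

$$
\|\partial\mu_t\|=\|\partial(\mu_\infty-\mu_t)\|=O\big(e^{-c'\sqrt t}\big)
$$

for some $c'>0$. Apply (7) to $-\partial\mu_t$. This gives $\nu_t\ge0$ such that $b_t=\partial(\mu_t+\nu_t)$ lies in $\mathcal B_R$ and

$$
\|b_t\|=O\big(e^{C_1t^{1/3}-c'\sqrt t}\big)\longrightarrow0 .
$$

Since $\mu_\infty>0$ on the fixed finite set $S$, for one sufficiently large $t$ the weight

$$
\mu^\circ=\mu_t+\nu_t-Jb_t
$$

is nonnegative everywhere and positive on $S$. It has finite support, and $\partial\mu^\circ=0$. Scale it so that $\mu^\circ\ge1$ on $S$.

Finally, given $b$ as in the lemma, take $\nu$ from (7) and put $b'=b-\partial\nu$. The weight

$$
\nu+Jb'+\|Jb'\|\,\mu^\circ
$$

is nonnegative and has imbalance $b$. Since $J$ and $\mu^\circ$ are fixed, it satisfies both required bounds. ∎

### B. The criterion

**Theorem 1.** Let $P_i,Q_i:Y\to Y_i$ be linear maps between finite-dimensional $\mathbb Q$-vector spaces. Then $Y$ is spanned by a balanced list if and only if it is integral and lossless. ⋄

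*Proof.* If a balanced list $v_1,\dots,v_r$ spans $Y$, take $\Lambda=\sum_k\mathbb Zv_k$ and $\Sigma=\sum_kv_kv_k^\top$.

Conversely, let $\Lambda$ and $\Sigma$ be as in Definition 3. The equations for $\Sigma$ are linear with rational coefficients, and positive definiteness is an open condition. We may therefore take $\Sigma$ rational.

Form a diagram with one node and $d$ loops. The node has the space $Y\otimes\mathbb R$, the inner product $x^\top\Sigma^{-1}y$, and $\Gamma=\Lambda$. Loop $i$ has the lattice $P_i\Lambda=Q_i\Lambda$, its real span, and the two maps $P_i$ and $Q_i$. Give this span the quotient norm

$$
|w|^2=\min_{P_ix=w}|x|^2=w^\top(P_i\Sigma P_i^\top)^+w,
$$

where $+$ denotes the pseudoinverse. This form is rational, and it is also the quotient norm for $Q_i$. Hence both maps satisfy $pp^*=I$, and we have a lattice diagram.

Let $\mu_0$ be the indicator function of a basis of $\Lambda$. Lemma 3 gives a finitely supported $\nu\ge0$ with $\partial(\mu_0+\nu)=0$. On the support of $\mu_0+\nu$, the equation $\partial\mu=0$ is a finite homogeneous linear system with integer coefficients. It has a positive real solution, so it has a positive integer solution $\mu$. Listing each point $x$ exactly $\mu(x)$ times gives a balanced list that spans $Y$. ∎

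For algebraic $s$, let

$$
Y(s)=V(s)\cap\mathbb Q(s)^{(2d+1)n},
$$

regarded as a finite-dimensional vector space over $\mathbb Q$.

**Theorem 2.** For a rational agent, $s\in\mathcal M$ if and only if $s$ is algebraic and $Y(s)$ has a nonzero $\mathbb Q$-subspace that is both integral and lossless. In particular, the agent is composable if and only if no algebraic $s$ has such a subspace. ⋄

*Proof.* If $s\in\mathcal M$, then $s$ is an eigenvalue of a rational matrix $A_\pi$, so it is algebraic. The linear system (2) is defined over $\mathbb Q(s)$ and therefore has a nonzero solution over that field. Its views form a balanced list in $Y(s)$. Their $\mathbb Q$-span is integral and lossless by Theorem 1. The converse follows from Theorem 1 and Lemma 1. ∎

**Remark 2.** The two conditions must hold on the *same* subspace. Consider the example of [11, Remark 8], credited there to Speyer. It asks for equally distributed $x,y,z$ with $x+y=\alpha z$, where $\alpha=(3+\sqrt{-7})/2$. The whole solution space is integral. The metric condition forces $x=y$, and no nonzero subspace with $x=y$ is integral. Theorem 1 shows that every failure of the naive local-to-global principle comes from such a mismatch of subspaces. ⋄

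### C. Verification of a given mode

Let $Y^\star$ be the span of the entries of all balanced lists in $Y$. A concatenation of balanced lists is balanced, so one list spans $Y^\star$. By Theorem 1, $Y^\star$ is the largest subspace that is both integral and lossless.

To compute it, we use two kinds of auxiliary subspaces.

- $U_\infty\subseteq Y\otimes\mathbb R$ is the largest range of a matrix $\Sigma\succeq0$ with $P_i\Sigma P_i^\top=Q_i\Sigma Q_i^\top$ for all $i$.
- For a prime $p$, $U_p\subseteq Y\otimes\mathbb Q_p$ is the largest span of a finitely generated $\mathbb Z_p$-module $\Lambda_p$ with $P_i\Lambda_p=Q_i\Lambda_p$ for all $i$.

Both exist, because in each case a sum of solutions is a solution.

> **Algorithm 1.** Computation of $Y^\star$ from $(Y,P_i,Q_i)$.
>
> 1. Put $Y'=\{v\in Y:\ P_iv\in Q_iY\text{ and }Q_iv\in P_iY\text{ for all }i\}$. If $Y'\ne Y$, replace $Y$ by $Y'$ and restart.
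> 2. Choose a lattice $\Lambda_0$ spanning $Y$. Let $\mathcal P$ be the set of primes at which $P_i\Lambda_0$ and $Q_i\Lambda_0$ have different completions for some $i$.
> 3. For the current $Y$, put $Y'=Y\cap U_\infty\cap\bigcap_{p\in\mathcal P}U_p$. If $Y'\ne Y$, replace $Y$ by $Y'$ and restart.
> 4. Return $Y$.

**Theorem 3.** Algorithm 1 is effective and returns $Y^\star$ after at most $\dim Y$ restarts. Hence, given a rational agent and an algebraic number $s$, it is decidable whether $s\in\mathcal M$. ⋄

*Proof.* Each restart lowers the dimension. Every balanced list survives Step 1. It also survives Step 3, as witnessed by $\sum_kv_kv_k^\top$ and $\sum_k\mathbb Z_pv_k$. Thus the current space always contains $Y^\star$.

In Step 2 we have $P_iY=Q_iY$. The lattices $P_i\Lambda_0$ and $Q_i\Lambda_0$ are then commensurable, so $\mathcal P$ is finite and computable.

At termination $U_\infty=Y\otimes\mathbb R$, so $Y$ is lossless. Moreover, each $p\in\mathcal P$ has a full lattice $\Lambda_p$ with $P_i\Lambda_p=Q_i\Lambda_p$. There is a lattice $\Lambda\subset Y$ whose completion is $\Lambda_p$ for $p\in\mathcal P$ and agrees with that of $\Lambda_0$ at every other prime. The lattices $P_i\Lambda$ and $Q_i\Lambda$ agree at all primes, so they are equal. Thus $Y$ is integral, and Theorem 1 gives $Y=Y^\star$.

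It remains to compute $Y\cap U$, where $U=U_\infty$ or $U=U_p$. The subspace $U$ has a first-order definition without parameters. In the $p$-adic case this uses the fact that $\dim Y$ generators suffice. By (R1), the entries of its reduced echelon basis are algebraic, so they lie in one number field.

Enumerate the irreducible polynomials $f\in\mathbb Q[y]$ and the rational matrices $T_0,\dots,T_{\deg f-1}$. For each choice, use (R1) to decide the sentence

$$
\exists y:\quad f(y)=0\ \text{ and }\ U=\ker\sum_jy^jT_j .
$$

By the primitive element theorem, some choice succeeds. For that choice, $Y\cap U=\bigcap_j\ker T_j$.

Finally, by Theorem 2, $s\in\mathcal M$ if and only if $Y(s)^\star\ne0$. ∎

**Remark 3.** The same algorithm decides whether a given matrix over the rational group ring of a free group has a nonzero kernel in some finite permutation representation. This addresses the free-group question in [11, Remark 5]. Take as views the vector-valued functions on a ball of the Cayley tree that contains the support of the matrix. Take as port maps the restrictions to the overlaps of adjacent balls. Lemma 1 extends by induction on word length. ⋄

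### D. All modes at once

Let $\Omega$ be the set of $s\in\mathbb C$ for which the Hermitian LMI

$$
\Sigma\succeq0,\qquad\operatorname{tr}\Sigma=1,\qquad M(s)\Sigma=0,\qquad P_i\Sigma P_i^*=Q_i\Sigma Q_i^*\quad(i=1,\dots,d) \tag{8}
$$

is feasible. Let $\Omega_+\subseteq\Omega$ be the set where some solution has range equal to $V(s)$.

The set $\Omega$ is closed, semialgebraic and symmetric about the real axis. It is also bounded. Indeed, all diagonal blocks of $\Sigma$ are equal, so (3) gives $|s|\le\|A\|+\sum_i(\|H_i\|+\|G_i\|)$ in the operator norm.

For an agent with integer entries, let $N_B=\ker B^\top\cap\mathbb Z^n$. Call the agent *primitive* if any $2d-1$ of the $2d$ groups $H_i^\top N_B$ and $G_i^\top N_B$ sum to $\mathbb Z^n$.

**Theorem 4.**

(a) A real agent is uniformly composable if and only if $\Omega=\emptyset$. For rational agents this is decidable.

(b) Let the agent be rational, and let $q$ be a common denominator of the entries of $A$, $H_i$ and $G_i$. If $\operatorname{cap}\Omega<1/q$, in particular if $\Omega$ is finite, then $\mathcal M$ is finite and computable.

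(c) For a primitive integer agent, every algebraic integer whose conjugates all lie in $\Omega_+$ belongs to $\mathcal M$. Hence $\mathcal M$ is infinite if the interior of $\Omega_+$ contains a compact set, symmetric about the real axis, of capacity at least one. ⋄

Part (a) is a form of the known approximation of unitary representations of free groups by finite ones [17]. We include its short proof because it identifies what the LMI alone certifies.

*Proof.* (a) By Lemma 1, uniform composability fails exactly when

$$
\frac{\sum_k|M(s)v_k|^2}{\sum_k|v_k|^2}
$$

can be made arbitrarily small by choosing $s$ and a balanced list in $\mathbb C^{(2d+1)n}$. Along such a sequence $s$ stays bounded, because the matrices $A_\pi$ are uniformly bounded. A limit point of $s$ and of $\sum_kv_kv_k^*/\sum_k|v_k|^2$ solves (8).

Conversely, let $\Sigma$ solve (8), and let $\mathbf v$ be a circular complex Gaussian vector with covariance $\Sigma$. Then $M(s)\mathbf v=0$, and $P_i\mathbf v$ has the same law as $Q_i\mathbf v$. Apply one finite-valued quantizer to every coordinate of $\mathbf v$, with arbitrarily small mean square error. The port maps only select coordinates, so their laws still agree. These equalities are rational linear equations in finitely many probabilities. Approximating the probabilities by a rational solution gives a balanced list for which the ratio above is arbitrarily small.

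Decidability follows from (R1).

(b) The matrices $\sum_kv_kv_k^*$ show that $\mathcal M\subseteq\Omega$. The set $\mathcal M$ is closed under Galois conjugation. Also, $qs$ is an algebraic integer for $s\in\mathcal M$, because $qA_\pi$ has integer entries.

By (R2), some nonzero $f\in\mathbb Z[y]$ has $|f|<1$ on $q\Omega$. One can be found by enumeration, using (R1). For $s\in\mathcal M$, the field norm of $f(qs)$ is an integer of modulus less than one, so $f(qs)=0$. Apply Theorem 3 to these finitely many candidates.

(c) Let $\mathcal O=\mathbb Z[s]$ and $\Lambda=V(s)\cap\mathcal O^{(2d+1)n}$. Choose $z$ and any one other block arbitrarily in $N_B\otimes\mathcal O$. By primitivity, the remaining blocks can be chosen in $N_B\otimes\mathcal O$ so that (3) holds. Hence

$$
P_i\Lambda=Q_i\Lambda=(N_B\otimes\mathcal O)^2,
$$

and $Y(s)$ is integral.

The space $Y(s)\otimes\mathbb R$ is a product, and the port maps act on each factor separately. There is a factor $V(s')$ for one member $s'$ of each pair of nonreal conjugates of $s$. For each real conjugate $s'$, the factor consists of the real vectors in $V(s')$.

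On the factors take independent circular Gaussian vectors whose covariances solve (8) with range $V(s')$, using their real parts for real $s'$. The joint covariance is positive definite and matches across every port. Thus $Y(s)$ is lossless, and it is nonzero. Theorem 2 gives $s\in\mathcal M$. The last assertion follows from (R2). ∎

### E. Unconnected ports

In a *partial wiring*, each $\pi_i$ is an injective map defined on a subset of $\{1,\dots,r\}$. Undefined terms are dropped from (1) and (2).

**Theorem 5.** It is undecidable whether all partially wired networks of a given integer agent are controllable. This remains true when $G_i=0$ for all $i$ and no such network has a nonzero uncontrollable mode. ⋄

For this same class of agents, Theorem 3 decides the fully wired problem.

*Proof.* We first show that an agent can impose arbitrary linear port equations. Given integer matrices $F_i,D_i$, $i=0,\dots,J$, partition $z=(\zeta,w_0,\dots,w_J)$ and set

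$$
B^\top z=(w_0,\dots,w_J),\qquad A^\top z=(0,-F_0\zeta,\dots,-F_J\zeta).
$$

Let $H_i^\top z$ equal $D_i\zeta$ in the position of $w_i$ and zero elsewhere, and let $G_i=0$. Then (2) says that all $w$-blocks vanish, that $s\zeta_k=0$, and that

$$
F_i\zeta_k=D_i\zeta_{\pi_i(k)}\qquad\text{for all }i,k. \tag{9}
$$

The right side is zero when $\pi_i(k)$ is undefined. Thus only $s=0$ can be uncontrollable, and it is so exactly when (9) has a nonzero solution.

Next take an instance of (R3) over the digits $\{1,2\}$, and read words as numbers in base three. Adapting Paterson's encoding [18], put

$$
T_j(a,b,t)=2\big(3^{|\alpha_j|}a+\alpha_jt,\ \ 3^{|\beta_j|}b+\beta_jt,\ \ t\big),
$$

where $|\cdot|$ is word length. Consider the following transitions on $\mathbb Q^3\oplus\mathbb Q$:

| Transition | Input | Output |
|---|---|---|
| start $j$ | $(0;\,t)$ | $(T_j(0,0,t);\,0)$ |
| step $j$ | $(y;\,0)$ | $(T_jy;\,0)$ |
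| stop | $((a,a,t);\,0)$ | $(0;\,t)$ |
| halve | $(0;\,2t)$ | $(0;\,t)$ |

We claim that there is a cycle of transitions through nonzero vectors if and only if the instance has a solution. A cycle cannot consist only of halvings. Nor can it consist only of steps, since products of the $T_j$ are triangular with all eigenvalues at least two. It therefore contains a start with $t\ne0$, followed by zero or more steps and a stop. Just before the stop, the vector in $\mathbb Q^3$ is

$$
2^\ell t\,\big(\alpha_{j_1}\cdots\alpha_{j_\ell},\ \beta_{j_1}\cdots\beta_{j_\ell},\ 1\big),
$$

so the two concatenated words are equal. Conversely, a solution of length $\ell$ gives a cycle that is closed by $\ell$ halvings.

Number the transitions $\tau=1,\dots,J$. Each has a parameter vector $y_\tau$, an injective integer input map $I_\tau$, and an integer output map $O_\tau$. Put $\zeta=(y_1,\dots,y_J)$ and

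$$
F_0\zeta=\sum_\tau I_\tau y_\tau,\qquad D_0\zeta=\sum_\tau O_\tau y_\tau .
$$

For $\tau\ge1$, let $D_\tau$ be the identity, and let $F_\tau$ set every block except $y_\tau$ to zero.

Suppose that (9) has a nonzero solution. For $\tau\ge1$, the map $\pi_\tau$ injects the set of copies with $y_\tau\ne0$ into its subset on which $y_\tau$ is the only nonzero block. Both sets are finite, so they coincide. Hence each nonzero $\zeta_k$ has exactly one nonzero block, and $F_0\zeta_k\ne0$. By (9), $\pi_0(k)$ is then defined and $\zeta_{\pi_0(k)}\ne0$. Following $\pi_0$ traces a cycle of transitions backwards.

Conversely, given a cycle, use one copy for each of its transitions. Let $\pi_0$ send each copy to its predecessor. Let $\pi_\tau$ be the identity on the copies that use $\tau$, and leave it undefined elsewhere. Then (9) holds. The theorem follows from (R3). ∎

## V. Illustrative Examples

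Consider agents with an actuated state $x_k\in\mathbb R^3$ and an unactuated state $y_k\in\mathbb R^3$:

$$
\dot x_k=u_k,\qquad\dot y_k=\sum_{i=1}^dR_i^\top x_{\pi_i^{-1}(k)} .
$$

Each of the following coupling matrices is five times a rotation:

$$
R_1=\begin{bmatrix}5&0&0\\0&3&-4\\0&4&3\end{bmatrix},\quad
R_2=\begin{bmatrix}3&0&4\\0&5&0\\-4&0&3\end{bmatrix},\quad
R_3=\begin{bmatrix}3&-4&0\\4&3&0\\0&0&5\end{bmatrix},\quad
R_4=\begin{bmatrix}0&0&5\\3&4&0\\-4&3&0\end{bmatrix}.
$$

By (2), only $s=0$ can be uncontrollable. It is so exactly when the system

$$
\sum_{i=1}^dR_i\zeta_{\pi_i(k)}=0,\qquad k=1,\dots,r, \tag{10}
$$

has a nonzero solution. The local solutions at $s=0$ are the tuples $(\zeta,\zeta_i^\pm)$ with $\sum_iR_i\zeta_i^+=0$.

For each wiring, the determinant of (10) is a nonzero polynomial in the nonzero entries of the $R_i$. To see this, replace $R_1$ by $I$ and the other matrices by zero. Every network is therefore structurally controllable. Since there are countably many wirings, almost every agent with this zero pattern is composable. The specific agents above nevertheless show three different behaviors.

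**One coupling: uniformly composable.** For $d=1$, every local solution at any $s$ has $\zeta_1^+=0$. All diagonal blocks of a solution of (8) would then vanish. So $\Omega=\emptyset$, and Theorem 4(a) applies.

**Three couplings: composable, but not uniformly.** For $d\ge2$, let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^3$, with average $\bar g$. The vectors $\zeta_i^+=R_i^{-1}(g_i-\bar g)$ all have the same covariance. Take $\zeta$ and the $\zeta_i^-$ independent of them and of each other, with that covariance. This shows that $Y(0)$ is lossless. Hence $0\in\Omega$, and the agent is not uniformly composable.

For $d=3$, the prime $5$ prevents exact cancellation. Modulo $5$ we have $R_i\equiv c_i\ell_i^\top$, where

$$
c_1,c_2,c_3=(0,1,3),\,(3,0,1),\,(1,3,0),\qquad \ell_1,\ell_2,\ell_3=(0,3,1),\,(1,0,3),\,(3,1,0).
$$

Both triples are bases of $\mathbb F_5^3$. If (10) had a nonzero solution, it would have an integer solution not divisible by $5$. Reducing modulo $5$ gives $\ell_i^\top\zeta_k\equiv0$ for all $i$ and $k$, a contradiction. Every network is therefore controllable.

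**Four couplings: not composable.** Modulo $5$, the range of $R_4$ is spanned by $c_4=(0,3,1)$. Any three of $c_1,\dots,c_4$ are independent. The sum of any three of the lattices $R_i\mathbb Z^3$ thus maps onto $\mathbb F_5^3$. Its index in $\mathbb Z^3$ is a power of $5$, so it equals $\mathbb Z^3$.

It follows that every port map sends the integer points of $Y(0)$ onto $\mathbb Z^3\times\mathbb Z^3$. Hence $Y(0)$ is integral as well as lossless. By Theorem 2, some finite network is uncontrollable. Its existence follows from computations with $3\times3$ matrices, without any search over wirings.

## VI. Conclusions and Further Research

For rational agents with all ports connected, a lattice condition and an LMI together characterize the uncontrollable modes of all finite networks. The criterion is decidable for each algebraic mode, and for all modes at once under the capacity condition of Theorem 4(b). With unconnected ports, no algorithm exists even for one mode.

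Three questions remain open. The first is whether composability is decidable without the capacity condition; Theorem 4(c) ties this to the location of conjugate algebraic integers in plane sets. The second is whether Algorithm 1 can be made efficient, since we prove no bound on its running time. The third is how large the smallest uncontrollable network can be in terms of the agent's data.
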